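# ON THE $r^{th}$ OPTIMAL SOLUTIONS OF GOMORY'S GROUP PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

White showed in 1966 that a feasible integer program, with integral constraint data and an optimal linear programming basis $B$, is solved by an $r^{th}$ optimal solution of the associated group problem for some finite $r$. He also showed that whenever $r^{th}$ optimal solutions exist, one of them satisfies $\prod(y_i+1)\le r|\det B|$, and he gave a shortest route recursion for their cost.

This paper gives a short, self-contained proof of these results. Keep one suitably chosen solution for each right hand side and each of its $r$ smallest costs. The vectors kept form a set that is closed downward and has at most $r|\det B|$ members, and the product bound follows at once. The recursion is read off from one identity between sets. One of its formulas fails when a reduced cost is zero, and is corrected. As in White's paper, termination of the algorithm assumes upper bounds on the non-basic variables of zero reduced cost.

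## PREFACE

In [10], W. W. White extended Gomory's group method [5] to integer programs that are not solved by the best solution of the group problem. His main result is that such a program can be solved by a finite search through the second best, third best, and later solutions. It is stated in his Theorems II to VII, which we call W-II to W-VII. Its difficult parts, W-IV, W-V and W-VII, occupy his first two appendices.

Chapter I fixes the notation. Chapter II proves W-II to W-V. Chapter III proves W-VII, with the correction mentioned above, and W-VI. Chapter IV explains why White's two theorems on cuts are left out. No result from the literature is assumed in the proofs.

For general $r$, the only earlier proof of the product bound known to us is White's. It takes a solution of minimal product, builds $2r$ auxiliary solutions by a pigeonhole argument, and disposes of two cases with a lemma based on the arithmetic-geometric mean inequality. W-V has a separate argument by partial sums, and W-VII has a nested induction. Here W-IV and W-V are immediate from one lemma, which is proved by adding a fixed vector, and W-VII needs no induction.

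Several ingredients are old.

- For $r=1$ the product bound is Gomory's [6]. His argument, that a vertex is not the midpoint of two solutions, is reproduced in [2, Lemmas 7 and 8]. It is already short, and we claim no gain in that case.
- The fact that optimal solutions, with ties broken lexicographically, form a set closed downward is basic to the Gröbner basis theory of integer programs [8], [9, Section 3]. Lexicographic choices also give product bounds for knapsack optima [4]; see [1] for recent bounds of this kind.
- Part (a) of our lemma is a form of the principle of optimality for $k^{th}$ best policies of Bellman and Kalaba [3]. Treating path lengths as sets is standard in the algebraic theory of shortest paths [7].
- Ranking the solutions of a relaxation was developed further by Wolsey [11].

The step we have not found elsewhere is to use the first $r$ costs of all right hand sides together to form a single set that is closed downward, and then to count that set.

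## CHAPTER I

## NOTATION AND BACKGROUND

Let $A$ be an $m\times(m+n)$ integer matrix of rank $m$, let $b$ be an integer vector, and let $c$ be a real vector. Write $A=[B,N]$, where $B$ is an optimal basis of the linear program with these data. We keep White's name P2 for the integer program

$$\text{minimize } c_Bx+c_Ny\quad\text{subject to}\quad Bx+Ny=b,\quad x,y\ge0\text{ and integral.}$$

The only properties of $B$ that we use are that it is nonsingular and that

$$c^*=c_N-c_BB^{-1}N\ge0.$$

Put $D=|\det B|$ and $I=\{i: c_i^*=0\}$.

The group $G=\mathbb Z^m/B\mathbb Z^m$ has $D$ elements. Let $g_i\in G$ be the class of the $i^{th}$ column of $N$, and let $\beta$ be the class of $b$. Let $Y$ be the set of non-negative integer $n$-vectors. Each $y\in Y$ has a *sum* $g(y)=\sum_i y_ig_i$ and a *cost* $c^*y$. The group problem P3 is

$$\text{minimize } c^*y\quad\text{subject to}\quad g(y)=\beta,\quad y\in Y.$$

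Only finitely many costs lie below any given number, since a bound on the cost bounds every $y_i$ with $i\notin I$. Hence the distinct costs of the vectors with a given sum can be listed in increasing order. The *rank* of $y$ is the position of $c^*y$ in the list belonging to $g(y)$. A solution of P3 is *$r^{th}$ optimal* if its rank is $r$. Solutions of equal cost thus share a rank, as they do in [10].

Call $y$ *leading* if it is lexicographically least among the vectors of $Y$ with the same sum and the same cost. Every such class has exactly one leading member, found by minimizing $y_1$, then $y_2$, and so on. Inequalities between vectors are componentwise.

## CHAPTER II

## EXISTENCE AND SIZE OF RANKED SOLUTIONS

We begin with the link between P2 and P3. This part is elementary, and the argument is essentially White's. Put $x(y)=B^{-1}(b-Ny)$.

**Theorem I** (W-II, W-III):

(i) If P2 is feasible, there is a least integer $r^*$ for which some $r^{*th}$ optimal solution $y$ of P3 has $x(y)\ge0$. The pairs $(x(y),y)$ obtained from all such $y$ are exactly the optimal solutions of P2.

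(ii) P3 is feasible if $A$ contains an $m\times m$ identity submatrix. If P3 is feasible and $c^*\ne0$, it has an $r^{th}$ optimal solution for every $r\ge1$.

**Proof:**

(i) The vector $x(y)$ is integral exactly when $g(y)=\beta$. So the feasible points of P2 are the pairs $(x(y),y)$ in which $y$ solves P3 and $x(y)\ge0$. The objective value of such a pair is $c_BB^{-1}b+c^*y$, which is least exactly when the rank of $y$ is least.

(ii) An identity submatrix gives an integer solution of $Bx+Ny=b$. Adding multiples of $D$ to the components of $y$ makes them non-negative and does not change $\sum y_ig_i$. Adding further multiples of $D$ to a component with $c_i^*>0$ gives infinitely many costs. ∎

Both bounds on the size of solutions come from the following observation.

**Lemma:** Let $p,y\in Y$ with $p\le y$. Then

(a) the rank of $p$ is at most the rank of $y$;

(b) if $y$ is leading, so is $p$.

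**Proof:**

Adding $y-p$ carries $p$ to $y$, and carries every vector of $Y$ with sum $g(p)$ to a vector of $Y$ with sum $g(y)$. It shifts all costs by the same amount and preserves lexicographic order.

Thus distinct costs below that of $p$ become distinct costs below that of $y$, which proves (a). A lexicographically earlier vector with the sum and cost of $p$ would become a lexicographically earlier vector with the sum and cost of $y$, which proves (b). ∎

**Theorem II** (W-IV and its corollary): If P3 has an $r^{th}$ optimal solution, then its leading $r^{th}$ optimal solution $y$ satisfies

$$1+\sum_{i=1}^n y_i\;\le\;\prod_{i=1}^n(y_i+1)\;\le\; rD.$$

**Proof:**

Let $S_r$ be the set of leading vectors of rank at most $r$. It has at most $r$ members for each of the $D$ sums, so $|S_r|\le rD$. By the lemma, $S_r$ contains all $\prod(y_i+1)$ vectors $p\in Y$ with $p\le y$. The first inequality follows by expanding the product. ∎

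**Theorem III** (W-V): Every $r^{th}$ optimal solution $y$ of P3 satisfies

$$\sum_{i\notin I}y_i\le rD-1.$$

**Proof:**

The vectors of rank at most $r$ have at most $rD$ different costs in all. Starting from $y$, lower the components outside $I$ to zero, one unit at a time. This gives $1+\sum_{i\notin I}y_i$ vectors with strictly decreasing costs. By part (a) of the lemma, each has rank at most $r$. ∎

The proof of Theorem II gives more than W-IV. The boxes $0\le p\le y$ of all leading vectors of rank at most $r$, for all right hand sides, contain at most $rD$ lattice points *together*.

Both theorems are sharp for every $r$ and $D$. For the problem of minimizing $y$ subject to $Dx+y=D-1$, the $r^{th}$ optimal solution of P3 is $y=rD-1$.

**Example:**

White's first worked example leads to the congruence $y_1+4y_2\equiv3\pmod 8$, with cost $(y_1+4y_2)/8$. The leading vectors are those with $y_1\le3$, and $S_2$ is the square $\{0,1,2,3\}^2$, which has $2D=16$ points.

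The second optimal solutions are $(11,0)$, $(7,1)$ and $(3,2)$, and the last is leading. Its box has 12 points, so their sums cannot all be distinct, as they are in Gomory's argument for $r=1$. They are distinguished by sum and rank together.

## CHAPTER III

## THE RECURSION AND THE ALGORITHM

For $0\le s\le n$ and $h\in G$, let $V_s(h)$ be the set of costs of the vectors $y\in Y$ with sum $h$ and with $y_i=0$ for $i>s$. Thus $V_0(0)=\{0\}$, and $V_0(h)$ is empty for $h\neq0$.

Write $\min_{(r)}$ for the $r^{th}$ smallest distinct finite value in a collection, or $+\infty$ if there is none. Put

$$\varphi_s^{(r)}(h)=\min\nolimits_{(r)}V_s(h).$$

The $r^{th}$ optimal cost of P3 is $\varphi_n^{(r)}(\beta)$.

Fix $s\ge1$. In each coset $C$ of the subgroup generated by $g_s$, choose an element $h^*$ that minimizes $\varphi^{(1)}_{s-1}$ on $C$. In the subgroup itself one may take $h^*=0$. The recursion is as follows.<sup>(1)</sup> For all $h\in G$ and $r\ge1$,

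$$\varphi_s^{(r)}(h)=\min\nolimits_{(r)}\{\varphi_{s-1}^{(k)}(h),\ \varphi_s^{(k)}(h-g_s)+c_s^*\ :\ 1\le k\le r\}.\tag{1}$$

Each coset is started by

$$\varphi_s^{(1)}(h^*)=\varphi_{s-1}^{(1)}(h^*).\tag{2}$$

For $r\ge2$ and $c_s^*>0$,

$$\varphi_s^{(r)}(h^*)=\min\nolimits_{(r-1)}\{\varphi_{s-1}^{(k)}(h^*),\ \varphi_s^{(k-1)}(h^*-g_s)+c_s^*\ :\ 2\le k\le r\}.\tag{3}$$

For $r\ge2$ and $c_s^*=0$,

$$\varphi_s^{(r)}(h^*)=\min\nolimits_{(r)}\{\varphi_{s-1}^{(k)}(h)\ :\ h\in C,\ 1\le k\le r\}.\tag{4}$$

Take the values of $r$ in increasing order, and for each $r$ take the values of $s$ in increasing order. In each coset begin at $h^*$, and then apply (1) at $h^*+g_s,\ h^*+2g_s,\dots$ until the coset is exhausted. Every right hand side then involves only numbers already computed.

White's network has nodes $(h,s)$ for $h\in G$ and $1\le s\le n$. It has an arc of length $c_s^*$ from $(h,s)$ to $(h+g_s,s)$ and, for $s<n$, an arc of length zero from $(h,s)$ to $(h,s+1)$. Routes may repeat nodes and arcs.

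> (1) Formulas (1) to (3) are from [10], where their form is credited to F. Glover. We state (3) as White gives it for $h^*=0$ and argues for it in his Appendix II. Formula (4) is the correction.

**Theorem IV** (W-VII, corrected for $c_s^*=0$): Formulas (1) to (4) hold under the conditions stated with them. Moreover, the routes from $(0,1)$ to $(h,s)$ correspond one to one with the vectors defining $V_s(h)$, and length equals cost. In particular, $\varphi_s^{(r)}(h)$ is the $r^{th}$ smallest length of such a route.

**Proof:**

Either $y_s=0$, or one unit can be removed from $y_s$. Hence

$$V_s(h)=V_{s-1}(h)\ \cup\ \bigl(c_s^*+V_s(h-g_s)\bigr).\tag{5}$$

Each of the $r$ smallest elements of a union is among the $r$ smallest elements of one of the sets united. This gives (1).

Put $\mu=\varphi_{s-1}^{(1)}(h^*)$. Setting $y_s$ to zero keeps the sum of a vector in its coset and does not raise its cost. So for $h\in C$, every element of $V_s(h)$ is at least $\mu$. If $\mu=+\infty$, these sets are empty and both sides of (2), (3) and (4) are $+\infty$. Otherwise $\mu\in V_s(h^*)$, which gives (2).

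Suppose $c_s^*>0$, and take $h=h^*$ in (5). Then $\mu$ is the least element of the first set on the right, and lies strictly below all of the second. Deleting $\mu$ and taking the $(r-1)^{st}$ smallest remaining element gives (3).

Suppose $c_s^*=0$. Then $y_s$ moves the sum anywhere in $C$ at no cost, so $V_s(h^*)=\bigcup_{h\in C}V_{s-1}(h)$. This gives (4).

Finally, a route from $(0,1)$ to column $s$ is determined by the numbers $y_1,\dots,y_s$ of arcs it uses within columns $1,\dots,s$, and these numbers are arbitrary. The route ends at $(\sum y_ig_i,\,s)$ and has length $\sum c_i^*y_i$. ∎

Given bounds $M_i$ for $i\in I$, the algorithm performs the following steps for $r=1,2,\dots$

1. Compute $\varphi_n^{(r)}(\beta)$ by the recursion.
2. List the solutions $y$ of P3 that have this cost and satisfy $y_i\le M_i$ for $i\in I$.
3. If a listed $y$ has $x(y)\ge0$, stop and return $(x(y),y)$.

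**Theorem V** (W-VI): Suppose P2 is feasible, and some optimal solution has $y_i\le M_i<\infty$ for all $i\in I$. Then the algorithm returns an optimal solution of P2 after finitely many exact arithmetic operations and comparisons.

**Proof:**

Step 1 is finite by Theorem IV. By Theorem III and the bounds $M_i$, step 2 need examine only an explicit finite set of vectors. By Theorem I, the algorithm cannot stop before round $r^*$. In that round it lists the optimal solution named in the hypothesis, and every pair that passes step 3 is optimal. ∎

**Example:**

White states (3) without the condition $c_s^*>0$, although his computer code handles zero costs separately. The condition is needed. Minimize $y_1$ subject to $2x+y_1+y_2=2$, with $B=(2)$. Then $G=\mathbb Z/2\mathbb Z$, $g_1=g_2=1$ and $c^*=(1,0)$, so

$$V_1(0)=\{0,2,4,\dots\},\qquad V_1(1)=\{1,3,5,\dots\},\qquad V_2(0)=V_2(1)=\{0,1,2,\dots\}.$$

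Thus $\varphi_2^{(2)}(0)=1$, in agreement with (4). Formula (3) would give $\min\{2,0\}=0$.

## CHAPTER IV

## A REMARK ON THE CUTTING PLANE THEOREMS

White's Theorems VIII and IX concern the non-trivial facets of the convex hull of the solutions of P3. The first asserts that each can be written with integer coefficients in $[0,D)$ so that all solutions satisfy its equation modulo $D$. The second concludes that each is parallel to a Gomory fractional cut. Neither is used in his main result, and neither holds in general.

Minimize $y_1+y_2+y_3$ subject to $4x+y_1+2y_2+3y_3=2$, with $B=(4)$. Problem P3 has the constraint

$$y_1+2y_2+3y_3\equiv2\pmod4.$$

The inequality $y_1+2y_2+y_3\ge2$, which is Gomory's familiar mixed integer cut for this row, is valid: the only vectors of $Y$ violating it are $(0,0,0)$, $(1,0,0)$ and $(0,0,1)$, and none is a solution. It is tight at the solutions $(2,0,0)$, $(0,1,0)$ and $(0,0,2)$, so it defines a facet.

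No other scaling of it has integer coefficients in $[0,4)$. The solution $(1,0,3)$ gives its left side the value $4\not\equiv2\pmod4$, contrary to Theorem VIII. The fractional cuts have normals proportional to $(1,2,3)$, $(2,0,2)$ and $(3,2,1)$, and none is parallel to $(1,2,1)$, contrary to Theorem IX.
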